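# On the Undecidability of Exact Polya and Putinar's Representations with Prescribed Multiplier or Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a polynomial with a real sums of squares (SOS) certificate also has an exact one, with rational coefficients, when the multiplier or the constraints are prescribed and the degree is free.

We first encode every nonempty recursively enumerable convex set of rational points of a cube by weighted SOS identities in three variables. Next, we apply this encoding to Polya and Putinar's representations. For one explicit multiplier $q\ge1$ of degree 8, in a fixed but large number of variables, it is undecidable whether some $q^Df$ is a rational SOS, even when $f\ge1$ is a real SOS. For one fixed description of the unit ball of $\mathbb R^3$, generating the same real quadratic module as $1-\|X\|^2$, it is undecidable whether a polynomial positive on the ball has a rational Putinar's representation, even when it has a real one of fixed degree. In both cases, no computable function bounds the degree of exact certificates. Finally, for suitable descriptions of the ball, the supremum of the exactly certifiable lower bounds can be any left-computable real number.

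## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be variables and let $f,g_1,\dots,g_m\in\mathbb Q[X]$. Two kinds of identities are commonly used to certify that $f$ is non-negative.

Over $\mathbb R^n$, one fixes a multiplier $q$ and asks that $q^Df$ be a *sum of squares* (SOS) for some $D$. We call this a *Polya's representation*, extending the name used in [13] for $q=X_1^2+\dots+X_n^2$. With that multiplier, every positive definite form has one [20].

Over $S(g)=\{g_1\ge0,\dots,g_m\ge0\}$, one asks for a *Putinar's representation* $f=\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are SOS. If the real quadratic module generated by $g$ is archimedean, every $f$ positive on $S(g)$ has such a representation with real coefficients [19]. Optimal degree bounds have recently been announced in [4].

At fixed degree, both identities are searched for by semidefinite programming [12]. To obtain a proof, one then makes the numerical output *exact*, that is, rational. This is done by rounding and projection in [17, 10], and by perturbation and compensation in the algorithms `Polyasos` and `Putinarsos` of Magron and Safey El Din [13], whose complexity estimates were revised in [14].

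However, `Putinarsos` does not answer in terms of the constraints it was given: it first appends the redundant inequalities $1-X^{2\alpha}\ge0$. Powers' rational version of Putinar's theorem [18] likewise appends a ball constraint, and she asks whether the archimedean property descends from $\mathbb R$ to $\mathbb Q$. Situations where nothing needs to be appended are studied in [2, 24]. On the negative side, Scheiderer [22] found rational forms which are real SOS but not rational SOS.

Such failures of descent still leave room for an algorithm which finds an exact certificate when there is one and reports failure otherwise. At fixed degree, this algorithm exists [21]. This raises two questions. If one keeps increasing the degree, can one tell whether an exact certificate will ever appear? If it does, can its degree be bounded in terms of the input and of a real certificate?

Related decision problems have been studied over $\mathbb R$. Membership in a finitely generated quadratic module is settled in one variable [1] and for stable modules [16]. The archimedean property is decidable [26], and finite convergence of Lasserre's hierarchy is NP-hard to decide [25]. Undecidability is known for positivity problems involving arbitrarily many variables [7] or infinitely many moments [8]. In our setting, positivity itself is decidable, and only the certificate is at stake.

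*Main contributions.* We answer both questions negatively. The first contribution, in Section 3, encodes recursively enumerable convex subsets of a rational cube by weighted SOS identities in three variables.

In Section 4, we use this encoding for Polya's representations with the multiplier
$$q:=1+\bigl((1+X_3^2)(1-X_1^2-X_2^2)-X_4^2\bigr)^2. \tag{1}$$
Along an affine family of polynomials $F_a\ge1$, the parameters admitting a rational (resp. real) representation can form any nested pair of nonempty recursively enumerable convex subsets of the cube (Theorem 4.2). The number of variables depends on the pair. We make no claim about the multiplier $X_1^2+\dots+X_n^2$.

In Section 5, we realize every such set with rational Putinar's representations on the unit ball of $\mathbb R^3$ (Theorem 5.3). The description of the ball is redundant and depends on the set, but it generates the same real quadratic module as the usual one. All the hypotheses of Putinar's theorem and of [13, Assumption 5.1] hold, and real representations exist in bounded degree.

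In Section 6, we deduce undecidability and the absence of computable degree bounds, with the number of variables, the degree of the input and the multiplier or constraints all fixed. Thus the constraints appended in [13, 18] cannot be dispensed with, which also answers Powers' question negatively. Even for inputs that do have an exact representation in the original constraints, no computable complexity estimate holds. We also determine which real numbers occur as suprema of certifiable lower bounds.

## 2 Preliminaries

Throughout, $K$ is $\mathbb Q$ or $\mathbb R$, and $\Sigma_K[X]$ is the set of sums of squares in $K[X]$. Positive rationals are sums of rational squares, so allowing positive weights changes nothing. For $g=(g_1,\dots,g_m)$ and $g_0:=1$, we set
$$\mathcal Q_K(g):=\Bigl\{\sum_{j=0}^m\sigma_jg_j:\ \sigma_j\in\Sigma_K[X]\Bigr\}.$$
The *degree* of a representation is $\max_j\deg(\sigma_jg_j)$. The module is *archimedean* if it contains $N-\|X\|^2$ for some $N\in\mathbb N$. We rely on the following known results.

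**Theorem 2.1.**

(i) ([23] for $\mathbb R$, [18] for $\mathbb Q$.) *Let $g\in K[X]$ be a single polynomial with $S(g)$ compact. Every $f\in K[X]$ positive on $S(g)$ lies in $\mathcal Q_K(g)$.*

(ii) ([11].) *Every non-negative univariate polynomial in $\mathbb Q[t]$ lies in $\Sigma_{\mathbb Q}[t]$.*

(iii) (Tarski's theorem for $\mathbb R$, [21] for $\mathbb Q$.) *One can decide whether a convex semi-algebraic set defined over $\mathbb Q$ has a point with coordinates in $K$. Hence, using Gram matrices, one can decide for rational $f,g$ and given $D$ whether $f$ has a representation in $\mathcal Q_K(g)$ of degree at most $D$.*

A family $\ell_1,\dots,\ell_r\in K[Y]$ is *strongly anisotropic over $K$* if $\sum_j\rho_j\ell_j=0$ with $\rho_j\in\Sigma_K[Y]$ forces all $\rho_j=0$. This holds when the $\ell_j$ are positive at a common point, since the $\rho_j$ then vanish on an open set. The next lemma is the usual leading coefficient argument (see [9, 16]).

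**Lemma 2.2.** *Let $g_0=1,g_1,\dots,g_m\in K[Y,u]$ be nonzero, and split them into two classes according to the parity of their degree in $u$. Assume that in each class, the leading coefficients with respect to $u$ are strongly anisotropic over $K$. Then for all $\sigma_j\in\Sigma_K[Y,u]$,*
$$\deg_u\sum_j\sigma_jg_j=\max_j\deg_u(\sigma_jg_j).$$

*Proof.* A nonzero SOS has even degree in $u$, and its leading coefficient is a nonzero element of $\Sigma_K[Y]$. So the terms of maximal degree come from a single class, and their leading coefficients cannot cancel. ∎

Let $I:=\mathbb Q\cap[0,1]$. A set $A\subseteq I^k$ is *convex* if it is closed under rational convex combinations. It is *enumerable* if it is the range of a computable sequence, that is, nonempty and recursively enumerable. We write $\operatorname{conv}A$ for its convex hull in $\mathbb R^k$. We will use that a finite rational system of linear inequalities with a real solution has a rational one.

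An *affine family* is a family $f_a=f^{(0)}+a_1f^{(1)}+\dots+a_kf^{(k)}$, indexed by $a\in I^k$, where the $f^{(j)}$ are rational polynomials. We allow $k=0$.

## 3 SOS representations of enumerable convex sets

This section is devoted to the following result, on which the next two sections rest.

**Theorem 3.1.** *Let $A_{\mathbb Q}\subseteq A_{\mathbb R}\subseteq I^{k+1}$ be enumerable convex sets. There exist $h_1,\dots,h_m\in\mathbb Q[x,y,u]$ with $m\ge2$, an affine family $f_a\in\mathbb Q[u]$, an odd integer $d$ and an integer $M>0$ such that:*

(i) *All the $h_i$ and $f_a$ have degree $d$ in $u$. The leading coefficient is $1$ for $h_1,\dots,h_{m-1}$, it is $4-x^2-y^2$ for $h_m$, and it is $M$ for $f_a$.*

(ii) *For $K\in\{\mathbb Q,\mathbb R\}$, $a\in I^k$ and $\mu\in\mathbb Q$,*
$$f_a-\mu\in\mathcal Q_K(h)\iff (a,c)\in A_K\ \text{ for some } c\ge\mu .$$

We first describe convex hulls by linear functional equations. We then rewrite these as a linear system with SOS unknowns, and finally merge that system into one identity.

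### 3.1 Counter machines and functional equations

We consider unknown polynomials $p_0,p_1,\dots$ in one variable $t$, a point $\xi\in\mathbb R^k$, and equations of the forms
$$\sum_{i}\sum_{\nu=1}^{E}\theta_{i,\nu}(t)\,p_i(t^\nu)=0\qquad(\theta_{i,\nu}\in\mathbb Z[t]), \tag{E1}$$
$$\sum_{i\in J_j}p_i(1)=\xi_j\qquad(0\le j\le k,\ \ \xi_0:=1). \tag{E2}$$

**Proposition 3.2.** *For every enumerable $A\subseteq I^k$, there is a finite system of equations (E1), (E2) such that:*

(i) *if it has a real solution in which the coefficients of $p_0$ of positive degree are non-negative, then $\xi\in\operatorname{conv}A$;*

(ii) *if $\xi\in A$, then it has a solution in which all coefficients of all the $p_i$ lie in $I$.*

*Proof.* We use counter machines with Minsky's coding by prime powers [15], in the residue class form of Conway [5].

Enumerate $A$ as $\xi^{(\ell)}=(v_{\ell,1},\dots,v_{\ell,k})/v_{\ell,0}$, for $\ell\in\mathbb N$, with computable $v_{\ell,j}\in\mathbb N$ and $v_{\ell,0}\ge1$. In a counter machine, each non-halting state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. These machines compute all computable functions. So there is one with an initial state $s_{\rm in}$ and marked states $s_0,\dots,s_k$ which behaves as follows. Started with $\ell$ in its first counter and arbitrary values in the others, it clears the others, computes the $v_{\ell,j}$, visits each $s_j$ exactly $v_{\ell,j}$ times by counting down, and halts.

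Attach a distinct odd prime to each counter, and let $\Pi$ be the product of these primes. A *configuration* is a pair $(s,N)$, where $s$ is a state and $N\ge1$ is an integer. The counter values are the exponents in $N$ of the attached primes. A step acting on the counter with prime $\pi$ leads from $(s,N)$ to $(s',\kappa N)$. Here $\kappa=2\pi$ for an increment, $\kappa=2/\pi$ for a decrement, and $\kappa=2$ when the counter is found to be zero. The extra factor $2$ is a clock.

Both $s'$ and $\kappa$ depend only on $s$ and on the residue $r\in\{1,\dots,\Pi\}$ of $N$ modulo $\Pi$. We write $(s,r)\to s'$ and $\kappa=\kappa_{s,r}$. Note that $\kappa_{s,r}r$ and $\kappa_{s,r}\Pi$ are positive integers.

A finitely supported real function $\varphi$ on configurations is the same as a family of polynomials $p_{s,r}(t)=\sum_{i\ge0}\varphi(s,r+\Pi i)\,t^i$. Our unknowns are these polynomials and $p_0=\sum_N\lambda_Nt^N$. The equations (E1), one for each state $s'$, are
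$$\sum_r t^r\,p_{s',r}(t^\Pi)=[s'=s_{\rm in}]\,p_0(t)+\sum_{(s,r)\to s'}t^{\kappa_{s,r}r}\,p_{s,r}(t^{\kappa_{s,r}\Pi}).$$
Let $T$ be the linear operator which moves mass one step forward and discards the mass on halting configurations. The equations say exactly that
$$\lambda_0=0\quad\text{and}\quad(1-T)\varphi=\sum_{N\ge1}\lambda_N\mathbf 1_{(s_{\rm in},N)}.$$
Since $T$ raises the exponent of $2$, the operator $1-T$ is injective, and no run meets a configuration twice. Therefore, for given $(\lambda_N)$, the unique solution is $\varphi=\sum_N\lambda_N\mathbf 1_{\operatorname{run}(N)}$, where $\operatorname{run}(N)$ is the finite set of configurations of the run starting at $(s_{\rm in},N)$.

The equations (E2) are $\sum_rp_{s_j,r}(1)=\xi_j$. If $\ell(N)$ denotes the value of the first counter in $N$, they read
$$\sum_N\lambda_N\,v_{\ell(N),j}=\xi_j\qquad(0\le j\le k).$$
When all $\lambda_N\ge0$, this expresses $\xi$ as a convex combination of the $\xi^{(\ell(N))}$, with weights $\lambda_Nv_{\ell(N),0}$. This proves (i).

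For $\xi=\xi^{(\ell)}$, choose $N$ with $\ell(N)=\ell$, and take $p_0=t^N/v_{\ell,0}$ and $\varphi=\mathbf 1_{\operatorname{run}(N)}/v_{\ell,0}$. This proves (ii). ∎

### 3.2 A linear system with SOS unknowns

Linear equations can express substitutions once their unknowns are confined to different subrings. This idea appears in Becker's work on Artin approximation [3]. Here the subrings are imposed by boundedness.

For a monomial $\phi\in\{x,y\}\cup\{x^\nu y:\nu\ge1\}$ and $P\in K[x,y]$, let $\mathrm B_\phi(P)$ be the condition
$$2+P\in\mathcal Q_K(1-4\phi^2)\quad\text{and}\quad 2-P\in\mathcal Q_K(1-4\phi^2).$$

**Lemma 3.3.** *If $\mathrm B_\phi(P)$ holds, then $P\in K[\phi]$. Conversely, if all coefficients of $p\in\mathbb Q[t]$ lie in $I$, then $\mathrm B_\phi(p(\phi))$ holds over $\mathbb Q$.*

*Proof.* Let $\phi=x^\nu y$ with $\nu\ge0$. For $|t|\le1/2$, the Laurent polynomial $x\mapsto P(x,tx^{-\nu})$ is bounded on $\mathbb R\setminus\{0\}$, hence constant. So $P(x,y)=P(1,\phi)$ on an open set, and thus identically. The case $\phi=x$ is symmetric to $\phi=y$.

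Conversely, $|p|<2$ on $[-1/2,1/2]$. Apply Theorem 2.1(i) to $2\pm p$ and $1-4t^2$, then substitute $t=\phi$. ∎

Now let $A_{\mathbb Q},A_{\mathbb R}$ be as in Theorem 3.1. We apply Proposition 3.2 to the enumerable set
$$\tilde A:=(A_{\mathbb Q}\times\{0\})\cup(A_{\mathbb R}\times\{1\})\subseteq I^{k+2},$$
and write $\xi=(a,c,\alpha)$. For given $a\in I^k$, consider the following system in unknowns $P_{i,\nu},U,W,c,\alpha,\beta\in K[x,y]$.

- **(S1)** For all $i$ and $1\le\nu\le E$: $\mathrm B_{x^\nu y}(P_{i,\nu})$, and $P_{i,\nu}\equiv P_{i,1}\pmod{x-1}$.
- **(S2)** For each equation (E1): $\sum_{i,\nu}\theta_{i,\nu}(x)P_{i,\nu}\equiv0\pmod{y-1}$. For each equation (E2): $\sum_{i\in J_j}P_{i,1}\equiv\xi_j\pmod{xy-1}$.
- **(S3)** $\mathrm B_x(U)$, $\mathrm B_y(W)$, and $U\equiv P_{0,1}\equiv W\pmod{x-y}$.
- **(S4)** The following are SOS: $c,\ 1-c,\ \alpha,\ 1-\alpha,\ \beta,\ 2-\beta,\ \alpha x^2+2\beta x+2\alpha,\ \beta x^2+4\alpha x+2\beta$.

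We also count among the unknowns all the SOS occurring in these conditions, and the cofactors of the congruences. Each condition then consists of linear equations with coefficients in $\mathbb Q[x,y]$. The last two entries of (S4) are the familiar device by which a semidefinite program forces the value $\sqrt2$. Let $\Delta$ be the disc $x^2+y^2\le1/16$.

**Lemma 3.4.**

(i) *In every solution over $K$, the unknowns $c$ and $\alpha$ are constants, and $\alpha=0$ if $K=\mathbb Q$. Moreover, there are $p_i\in K[t]$ solving (E1), (E2) for $\xi=(a,c,\alpha)$, such that*
$$U=p_0(x^2),\qquad P_{0,1}=p_0(xy),\qquad W=p_0(y^2). \tag{2}$$

(ii) *If $(a,c)\in A_K$, there is a solution over $K$ with this value of $c$ in which $p_0$ has non-negative coefficients. In this solution, all unknowns are bounded on $\Delta$ by a constant independent of $(a,c)$ and $K$.*

*Proof.* (i) By (S4), the polynomials $c,\alpha,\beta$ are bounded, hence constant. The discriminants of the two quadratics give $\beta^2\le2\alpha^2\le\beta^2$. Over $\mathbb Q$, this forces $\alpha=0$.

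By Lemma 3.3, $P_{i,\nu}$ is a polynomial in $x^\nu y$. Setting $x=1$ in (S1) shows that $P_{i,\nu}=p_i(x^\nu y)$, with $p_i$ independent of $\nu$. Setting $y=1$ (resp. $x=y=1$) in (S2) gives (E1) (resp. (E2)). Finally $U\in K[x]$ and $W\in K[y]$, so setting $x=y$ in (S3) gives (2).

(ii) Take $(\alpha,\beta)=(0,0)$ if $K=\mathbb Q$, and $(\alpha,\beta)=(1,\sqrt2)$ if $K=\mathbb R$. Then (S4) holds and $(a,c,\alpha)\in\tilde A$. Take the $p_i$ from Proposition 3.2(ii), set $P_{i,\nu}=p_i(x^\nu y)$, and define $U,W$ by (2). Conditions (S1)–(S3) follow from Lemma 3.3 and from (E1), (E2).

It remains to bound the unknowns on $\Delta$. The $P_{i,\nu}$, $U$ and $W$ are bounded by $2$. Since $1-4\phi^2\ge3/4$, the SOS in the conditions $\mathrm B_\phi$ are bounded by $16/3$. Those in (S4) are clearly bounded. The cofactors of $x-1$, $y-1$ and $xy-1$ are bounded because these moduli have absolute value at least $3/4$. The two cofactors of $x-y$ are bounded by $\sum_{N\ge1}N4^{1-2N}$. ∎

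### 3.3 Proof of Theorem 3.1

*Construction.* Replace each unknown not required to be SOS by a difference of two SOS unknowns. The identity $Z=\bigl(\frac{Z+1}2\bigr)^2-\bigl(\frac{Z-1}2\bigr)^2$ shows that Lemma 3.4(ii) remains true. The system now reads
$$L_j(\sigma)=R_j(a)\quad(1\le j<r),\qquad \sigma_1,\dots,\sigma_{m-2}\in\Sigma_K[x,y].$$
The $L_j$ are linear forms with coefficients in $\mathbb Q[x,y]$, and the $R_j:\mathbb Q^k\to\mathbb Q$ are affine functions. The quantities $c,U,P_{0,1},W$ are also linear forms in $\sigma$.

Choose an integer $M$ such that $\sum_{i\le m-2}\sigma_i<M$ on $\Delta$ for all the solutions of Lemma 3.4(ii). Add two SOS unknowns $\sigma_{m-1},\sigma_m$ and the equation
$$L_r(\sigma):=\sigma_1+\dots+\sigma_{m-1}+(4-64x^2-64y^2)\,\sigma_m=M=:R_r(a).$$
By Theorem 2.1(i), those solutions extend to the enlarged system.

Define $h_1,\dots,h_m$ by the first identity below, read as an identity of linear forms in $\sigma$, and define $f_a$ by the second:
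$$\sum_{i=1}^m\sigma_ih_i=-(c+U+2uP_{0,1}+u^2W)+\sum_{j=1}^ru^{2j+1}L_j(\sigma),\qquad f_a=\sum_{j=1}^ru^{2j+1}R_j(a).$$
Claim (i) holds with $d=2r+1$ once $(x,y)$ is replaced by $(x/8,y/8)$. This substitution does not affect claim (ii), which we prove before making it.

*Sufficiency.* Let $(a,c)\in A_K$ with $c\ge\mu$. Take the solution above, and write $p_0=\sum_N\lambda_Nt^N$ with $\lambda_N\ge0$. By (2),
$$f_a-\mu-\sum_{i=1}^m\sigma_ih_i=c-\mu+\sum_N\lambda_N(x^N+uy^N)^2\in\Sigma_K[x,y,u].$$

*Necessity.* Let $f_a-\mu=\sigma_0+\sum_i\sigma_ih_i$ with $\sigma_i\in\Sigma_K[x,y,u]$. The leading coefficients of the $h_i$ are positive at the origin. By Lemma 2.2, $\sigma_1,\dots,\sigma_m$ do not depend on $u$, so they lie in $\Sigma_K[x,y]$. Hence
$$\sigma_0=(c-\mu+U)+2uP_{0,1}+u^2W+\sum_{j=1}^ru^{2j+1}\bigl(R_j(a)-L_j(\sigma)\bigr).$$
An SOS cannot have odd degree in $u$, so $L_j(\sigma)=R_j(a)$ for all $j$. Thus Lemma 3.4(i) applies.

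Since $\deg_u\sigma_0\le2$, we can write $\sigma_0=\sum_l(\zeta_l+u\eta_l)^2$ with $\zeta_l,\eta_l\in K[x,y]$. By (2),
$$\sum_l\zeta_l^2=c-\mu+p_0(x^2),\qquad \sum_l\zeta_l\eta_l=p_0(xy),\qquad\sum_l\eta_l^2=p_0(y^2).$$
The first identity forces $\zeta_l\in K[x]$, and the third forces $\eta_l\in K[y]$. Setting $x=y=t$ gives
$$\sum_l\bigl(\zeta_l(t)-\eta_l(t)\bigr)^2=c-\mu .$$
So $c\ge\mu$, and each $\zeta_l(t)-\eta_l(t)$ is constant. For $N\ge1$, the polynomials $\zeta_l$ and $\eta_l$ therefore have the same coefficient $\zeta_{l,N}$ in degree $N$. Comparing coefficients of $x^Ny^N$ in the second identity, the coefficient of $t^N$ in $p_0$ is $\sum_l\zeta_{l,N}^2\ge0$.

Proposition 3.2(i) now yields $(a,c,\alpha)\in\operatorname{conv}\tilde A$. As $\alpha=0$ when $K=\mathbb Q$, we get $(a,c)\in\operatorname{conv}A_K$ in both cases. So some convex combination of finitely many points of $A_K$ has first coordinates $a$ and last coordinate at least $\mu$. These are rational linear conditions on the weights, so the weights can be chosen rational. The resulting point lies in $A_K$, by convexity. ∎

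## 4 Exact Polya's representations

Next, we remove the constraints from Theorem 3.1. We replace each $h_i\ge0$ by a penalty on $h_i-w_i^2$, where $w_i$ is a new variable. The difficulty is that one fixed penalty must dominate errors involving SOS $\sigma_i$ of arbitrarily large degree. The multiplier (1) achieves this through the following cutoff polynomial.

**Lemma 4.1.** *For all $\delta\in\mathbb N$ and $\varepsilon>0$, there is $\chi\in\mathbb Q[t]$ such that $0\le\chi\le1$ and $1-\chi\le4(1-t)$ on $[0,1]$, and $\chi\le\varepsilon t^{\delta+1}$ on $[0,1/2]$.*

*Proof.* Take $\chi=1-(1-t^j)^J$, with $J=\lfloor(3/2)^j\rfloor$ and $j$ large. Clearly $0\le\chi\le1$ on $[0,1]$. On $[0,1/2]$,
$$\chi\le Jt^j\le(3/4)^{j-\delta-1}(3t/2)^{\delta+1},$$
which gives the last bound. On $[0,3/4]$, one has $1-\chi\le1\le4(1-t)$. On $[3/4,1]$,
$$1-\chi\le j(1-t)\exp\bigl(-(J-1)(3/4)^j\bigr).$$
This is at most $1-t$ for large $j$, because $(J-1)(3/4)^j\sim(9/8)^j$. ∎

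**Theorem 4.2.** *Let $q$ be given by (1), and let $C_{\mathbb Q}\subseteq C_{\mathbb R}\subseteq I^k$ be enumerable convex sets. There exist $n\ge4$ and an affine family $F_a\in\mathbb Q[X_1,\dots,X_n]$, with $F_a\ge1$ on $\mathbb R^n$, such that for $K\in\{\mathbb Q,\mathbb R\}$ and $a\in I^k$:*

(i) *if $a\in C_K$, then $q^DF_a\in\Sigma_K[X]$ for some $D\in\mathbb N$;*

(ii) *if $a\notin C_K$, then $q^D(F_a+N)\notin\Sigma_K[X]$ for all $D,N\in\mathbb N$.*

*If $C_{\mathbb R}=I^k$, one can require in addition that every $F_a$ lies in $\Sigma_{\mathbb R}[X]$.*

*Proof.* Apply Theorem 3.1 to $A_K=C_K\times\{0\}$. Let $X=(x,y,v,w_0,u,w_1,\dots,w_m)$, and set
$$\omega=1+v^2,\qquad\varrho=x^2+y^2,\qquad h_0=\omega(1-\varrho),\qquad e_i=h_i-w_i^2\quad(0\le i\le m).$$
Then $q=1+e_0^2$. Let $\Omega=(k+1)\sum_j(f^{(j)})^2\in\mathbb Q[u]$, so that $f_a^2\le\Omega$ on $\mathbb R$ for all $a\in I^k$. Define
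$$F_a:=f_a+N_0+(M^2+2)\,\omega\sum_{i=1}^me_i^2+4e_0^2\,\Omega,$$
where $N_0\ge m+1$ is an integer to be fixed.

*Positivity.* We show that $F_a-N_0$ is bounded below, uniformly in $a$. If $e_0^2\ge1$, then $F_a-N_0\ge f_a+4f_a^2\ge-1$.

If $e_0^2\le1$, then $\omega\varrho=\omega-w_0^2-e_0$ gives $\varrho\le2$. By Theorem 3.1(i), there is a $u_0$, independent of $a$ and of $(x,y)$ in this disc, with two properties. For $u\ge u_0$, one has $f_a\ge0$. For $u\le-u_0$, one has $h_1\le0$ and $h_1^2\ge|f_a|$, whence $e_1^2\ge|f_a|$. In both ranges $F_a-N_0\ge0$. For $|u|\le u_0$, the $f_a$ are uniformly bounded.

We can therefore fix $N_0$ such that $F_a\ge1$ on $\mathbb R^n$ for all $a$.

*Proof of (i).* Write $P\preceq P'$ when $P'-P$ is an SOS in the ring $K[X,1/q]$. This relation is preserved under multiplication by an SOS, such as $q$ or $1/q$. After clearing denominators, it suffices to prove $F_a\succeq0$. We use repeatedly that $\pm Z\preceq1+Z^2$ for every $Z$.

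First, $\omega\varrho=\omega-w_0^2-e_0\preceq\omega+q$. This gives
$$\omega\varrho\preceq(1+q)\,\omega,\qquad\text{and so}\qquad\omega(1+\varrho)\preceq3q\,\omega. \tag{3}$$

Let $a\in C_K$. Then $f_a=\sigma_0+\sum_{i=1}^m\sigma_ih_i$ with SOS $\sigma_i$, and $\sigma_i\in\Sigma_K[x,y]$ for $i\ge1$ by Lemma 2.2. Comparing leading coefficients gives $\sigma_1+\dots+\sigma_{m-1}+(4-\varrho)\sigma_m=M$. Thus $0\le\sigma_i\le M$ on the disc $\varrho\le3$. By Theorem 2.1(i),
$$M^2+1-\sigma_i^2=\tau_i'+\tau_i\,(3-\varrho),\qquad\tau_i,\tau_i'\in\Sigma_K[x,y].$$
Multiplying by $\omega$ and using (3), we obtain
$$\omega\sigma_i^2\preceq(M^2+1)\,\omega+(q-2)\,\tau_i\,\omega. \tag{4}$$

Choose $\delta$ with $2\delta\ge\deg\tau_i$ for all $i$. For monomials $Z,Z'$ in $x,y$ of degree at most $\delta$, one has $\pm2ZZ'\preceq Z^2+Z'^2\preceq2(1+\varrho)^\delta$, as in the `absorb` step of [13]. So there is an integer $\Gamma\ge1$ with $\tau_i\preceq\Gamma(1+\varrho)^\delta$ for all $i$. Applying (3) $\delta$ times gives
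$$\tau_i\,\omega\preceq\Gamma(3q)^\delta\omega. \tag{5}$$

Let $\varepsilon=1/(3^\delta\Gamma)$, and let $\chi$ now denote the polynomial of Lemma 4.1 evaluated at $1/q$. It is a rational function of $e_0$ alone. For every real value of $e_0$,
$$0\le\chi,\qquad\chi^2\le1,\qquad(1-\chi)^2\le4e_0^2,\qquad\chi^2(q-2)\le\varepsilon q^{-\delta}. \tag{6}$$
Indeed, $(1-\chi)^2\le1-\chi\le4e_0^2/q$. The last inequality is trivial if $q\le2$, and otherwise follows from $\chi^2(q-2)\le\chi q$. By Theorem 2.1(ii), all four inequalities hold with $\preceq$.

Combining (4), (5) and (6), we get
$$\chi^2\sigma_i^2\preceq\chi^2\omega\sigma_i^2\preceq(M^2+1)\,\omega+\varepsilon q^{-\delta}\tau_i\,\omega\preceq(M^2+2)\,\omega .$$
The right-hand side no longer depends on $\sigma_i$. Since $h_i=w_i^2+e_i$, it follows that
$$\chi f_a\succeq\sum_{i=1}^m\chi\sigma_ie_i\succeq-\sum_{i=1}^m\bigl(1+\chi^2\sigma_i^2e_i^2\bigr)\succeq-m-(M^2+2)\,\omega\sum_{i=1}^me_i^2 .$$
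By Theorem 2.1(ii) again, $f_a^2\preceq\Omega$. Hence
$$(1-\chi)f_a\succeq-1-(1-\chi)^2f_a^2\succeq-1-4e_0^2\,\Omega .$$
Adding the last two relations gives $F_a\succeq0$.

*Proof of (ii).* Suppose that $q^D(F_a+N)\in\Sigma_K[X]$, and reduce modulo $e_0,\dots,e_m$. Then $q$ becomes $1$ and $F_a$ becomes $f_a+N_0$. The quotient ring is free over $K[x,y,u,v]$, with the squarefree monomials in $w_0,\dots,w_m$ as a basis. Extracting the coefficient of $1$ gives
$$f_a+N_0+N=\sum_{J\subseteq\{0,\dots,m\}}\sigma_J\prod_{i\in J}h_i,\qquad\sigma_J\in\Sigma_K[x,y,u,v].$$

With respect to $v$, the leading coefficients of all these products are positive at $x=y=0$ for large $u$. By Lemma 2.2, $\sigma_J=0$ when $0\in J$, and the other $\sigma_J$ do not depend on $v$.

With respect to $u$, the leading coefficients of the remaining products are positive at $x=y=0$. By Lemma 2.2, $\sigma_J=0$ when $|J|\ge2$. So $f_a+N_0+N\in\mathcal Q_K(h_1,\dots,h_m)$, and $a\in C_K$ by Theorem 3.1(ii).

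*Last claim.* Let $C_{\mathbb R}=I^k$. Since $q$ is an SOS, (i) provides a single $D_0$ with $q^{D_0}F_a\in\Sigma_{\mathbb R}[X]$ at all vertices of the cube. By convexity, this holds for all $a$. Replace $F_a$ by $q^{D_0}F_a$. The bound $F_a\ge1$ and claim (i) are preserved. So is claim (ii), whose proof only uses the class of $F_a$ modulo the $e_i$. ∎

## 5 Exact Putinar's representations

We return to the variables $x,y,u$. Let $b:=1-x^2-y^2-u^2$, and let $B=S(b)$ be the unit ball. Our aim is to append to $h$ constraints which generate $b$ over $\mathbb R$, but which no rational representation of $f_a-\mu$ can use.

Given an odd integer $d\ge1$, set $s:=(2+x)/4$ and $z:=(2-u^d)/4$. Both take values in $[1/4,3/4]$ on $B$. Define
$$\gamma_1=bz,\quad\gamma_2=b(1+sz),\quad\gamma_3=bsz^2,\quad\gamma_4=b(2-s^2)z^2,\quad\gamma_5=bs(2-s^2)z^2 .$$
Each $\gamma_j$ has the form $b\phi_j$, with $\phi_j>0$ on $B$. Let $\gamma=(\gamma_1,\dots,\gamma_5)$ and $\gamma'=(\gamma_1,\gamma_2,\gamma_3)$. The family $\gamma'$ is modelled on the compact non-archimedean example of Jacobi and Prestel [9].

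**Lemma 5.1.** *One has $\mathcal Q_{\mathbb R}(\gamma)=\mathcal Q_{\mathbb R}(b)$ and $S(\gamma')=B$.*

*Proof.* By Theorem 2.1(i), $\phi_j=\sigma+\sigma'b$ for some SOS $\sigma,\sigma'$. So $\gamma_j=\sigma'b^2+\sigma b$ lies in $\mathcal Q_{\mathbb R}(b)$.

For the other inclusion, set $\psi=(s+\sqrt2)z$. Then
$$\gamma_2+\sqrt2\,\gamma_1=b(1+\psi),\qquad\gamma_5+\sqrt2\,\gamma_4+(s+\sqrt2)^2\gamma_3=\sqrt2\,b\,\psi^2 .$$
Thus $\mathcal Q_{\mathbb R}(\gamma)$ contains $b(1+\psi+\psi^2)$, which is non-negative exactly on $B$. By Theorem 2.1(i), $\mathcal Q_{\mathbb R}(\gamma)$ contains every polynomial positive on $B$, and in particular each $\phi_j$.

Now let $p>0$ on $B$, and write $p=\sigma+\sigma'b$. Then $p\gamma_j=\sigma\gamma_j+\sigma'b^2\phi_j\in\mathcal Q_{\mathbb R}(\gamma)$. Since $1-sz$ and $s$ are positive on $B$, we conclude that
$$b=(1-sz)\gamma_2+s\gamma_3\in\mathcal Q_{\mathbb R}(\gamma).$$

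Finally, $B\subseteq S(\gamma')$. A point of $S(\gamma')$ outside $B$ would satisfy $z\le0$, $1+sz\le0$ and $sz^2\le0$. The first two inequalities give $z<0$ and $s>0$, contradicting the third. ∎

**Lemma 5.2.** *Let $h$ be a finite family in $\mathbb Q[x,y,u]$ whose members have odd degree in $u$ and leading coefficients positive at the origin. Let $f\in\mathbb Q[x,y,u]$ with $\deg_uf\le d$. Then*
$$f\in\mathcal Q_{\mathbb Q}(h,\gamma)\iff f\in\mathcal Q_{\mathbb Q}(h),\qquad\quad f\in\mathcal Q_{\mathbb R}(h,\gamma')\iff f\in\mathcal Q_{\mathbb R}(h).$$

*Proof.* Each $\gamma_j$ has degree larger than $d$ in $u$. So it suffices to check the hypothesis of Lemma 2.2, which then forces the SOS attached to the $\gamma_j$ to vanish.

The odd class consists of the $h_i$ and of $\gamma_1,\gamma_2$. The last two have leading coefficients $1/4$ and $s/4$, so all leading coefficients in this class are positive at the origin.

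The even class consists of $1,\gamma_3,\gamma_4,\gamma_5$. Up to rational squares, their leading coefficients are
$$1,\qquad-s,\qquad-(2-s^2),\qquad-s(2-s^2).$$
The first two are positive where $s<0$, which settles the claim over $\mathbb R$.

It remains to show that all four are strongly anisotropic over $\mathbb Q$. We use the classical residue form argument at the prime $w=2-s^2$ of $\mathbb Q[s,y]=\mathbb Q[x,y]$. Suppose that
$$\rho_0-s\rho_1=w\,(\rho_2+s\rho_3),\qquad\rho_j\in\Sigma_{\mathbb Q}[s,y].$$
If a rational SOS vanishes on one of the lines $s=\pm\sqrt2$, then so does each squared polynomial. Being rational, each is divisible by $w$. So the SOS equals $w^2$ times a rational SOS.

On the line $s=-\sqrt2$, we get $\rho_0+\sqrt2\rho_1=0$. Hence $w^2$ divides $\rho_0$ and $\rho_1$, and therefore $w$ divides $\rho_2+s\rho_3$. On the line $s=\sqrt2$, we then get $\rho_2+\sqrt2\rho_3=0$. Hence $w^2$ divides $\rho_2$ and $\rho_3$.

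Dividing by $w^2$ gives a relation of the same form. So the $\rho_j$ are divisible by every power of $w$, and they are all zero. ∎

**Theorem 5.3.** *Let $A\subseteq I^{k+1}$ be an enumerable convex set. There exist a finite family $g$ in $\mathbb Z[x,y,u]$, a subfamily $g'$ and an affine family $f_a\in\mathbb Q[u]$ such that:*

(i) *$\mathcal Q_{\mathbb R}(g)=\mathcal Q_{\mathbb R}(b)$ and $S(g)=S(g')=B$;*

(ii) *for all $a\in I^k$, one has $f_a\ge2$ on $B$, and $f_a$ has a representation in $\mathcal Q_{\mathbb R}(g)$ of degree bounded independently of $a$;*

(iii) *for all $a\in I^k$ and $\mu\in\mathbb Q$,*
$$f_a-\mu\in\mathcal Q_{\mathbb Q}(g)\iff f_a-\mu\in\mathcal Q_{\mathbb R}(g')\iff(a,c)\in A\ \text{ for some }c\ge\mu .$$

*Proof.* Take $h$, $f_a$ and $d$ from Theorem 3.1, with $A_{\mathbb Q}=A_{\mathbb R}=A$. Replacing $u$ by $u+R$, for an integer $R$, preserves the conclusions of that theorem. All leading coefficients are at least $1$ on the unit disc. So for large $R$, we have $h_i>0$ and $f_a\ge2$ on $B$, for all $i$ and $a$.

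Let $g=(h,\gamma)$ and $g'=(h,\gamma')$, with denominators cleared by positive integers. By Theorem 2.1(i), $h_i\in\mathcal Q_{\mathbb R}(b)$. Claim (i) then follows from Lemma 5.1.

At each vertex $a$ of the cube, $f_a$ lies in $\mathcal Q_{\mathbb R}(b)=\mathcal Q_{\mathbb R}(g)$. Convex combinations of these finitely many representations give (ii).

Claim (iii) follows from Lemma 5.2 and Theorem 3.1(ii). ∎

**Remark 1.** Each $f_a$ lies inside a simplex of polynomials positive on $B$. So, within the space of polynomials of degree at most $d$, it is interior to some truncation of $\mathcal Q_{\mathbb R}(g)$. Rounding requires more, namely a relative interior point of the whole truncated module. A simplex argument of this kind is used towards a rational Putinar theorem in [6, Section 2.1]. Theorem 5.3 shows that such an argument needs a hypothesis beyond the real archimedean property.

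## 6 Consequences for certification algorithms

We first note that the conditions on the sets in Theorems 4.2 and 5.3 are necessary. For any affine family, the parameters admitting a Polya's representation with multiplier (1) over $K$, or a Putinar's representation over $K$, form a convex set. By Theorem 2.1(iii), this set is recursively enumerable. Taking $A=C\times\{0\}$ in Theorem 5.3, we obtain the following characterization.

**Corollary 6.1.** *For a nonempty set $C\subseteq I^k$, the following are equivalent:*

(i) *$C$ is convex and recursively enumerable;*

(ii) *$C=\{a:q^DF_a\in\Sigma_{\mathbb Q}[X]\text{ for some }D\}$, with $q$ as in (1), for some affine family of real SOS $F_a\ge1$ in some number of variables;*

(iii) *$C=\{a:f_a\in\mathcal Q_{\mathbb Q}(g)\}$, for some affine family positive on $B$ and some finite family $g$ in $\mathbb Z[x,y,u]$ with $\mathcal Q_{\mathbb R}(g)=\mathcal Q_{\mathbb R}(b)$.*

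We can now answer the two questions of the introduction.

**Corollary 6.2.** *There exist integers $n,d,D_0$ and a finite family $g$ in $\mathbb Z[x,y,u]$ with $\mathcal Q_{\mathbb R}(g)=\mathcal Q_{\mathbb R}(b)$, such that the halting problem reduces to each of the following problems. Here $q$ is given by (1).*

(i) *Given $f\in\mathbb Z[u]$ of degree at most $d$, with $f\ge1$ on $B$ and with a representation in $\mathcal Q_{\mathbb R}(g)$ of degree at most $D_0$, decide whether $f\in\mathcal Q_{\mathbb Q}(g)$.*

(ii) *Given a real SOS $f\in\mathbb Z[X_1,\dots,X_n]$ of degree at most $d$, with $f\ge1$ on $\mathbb R^n$, decide whether some $q^Df$ is a rational SOS.*

(iii) *Given $f\in\mathbb Z[X_1,\dots,X_n]$ of degree at most $d$, with $f\ge1$ on $\mathbb R^n$, decide whether some $q^Df$ is a real SOS.*

*For the negative instances produced by the reductions, $f+N$ has no such representation for any $N\in\mathbb N$. For positive instances, no computable function of the bit size of $f$ bounds the least degree of a rational representation in (i), or the least exponent $D$ in (ii) and (iii).*

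*Proof.* Let $H$ be the halting set, coded by positive integers. Set $a(j)=(1/j,1/j^2)$, and let $C\subseteq I^2$ be the set of rational convex combinations of the $a(j)$ with $j\in H$. This set is enumerable and convex. The points $a(j)$ lie on a parabola, so $a(j)\in C$ if and only if $j\in H$.

For (i), apply Theorem 5.3 to $A=C\times\{0\}$. For (ii), apply Theorem 4.2 to $C_{\mathbb Q}=C$ and $C_{\mathbb R}=I^2$. For (iii), apply it to $C_{\mathbb Q}=C_{\mathbb R}=C$. In each case, send $j$ to the member of the family with parameter $a(j)$, multiplied by a positive integer clearing its denominators. This is the required reduction, and the statement on $f+N$ is part of the two theorems.

Finally, a computable bound on the degree or the exponent, together with Theorem 2.1(iii), would decide $H$. ∎

The obstruction also affects the value of the best certifiable bound. A real number is *left-computable* if it is the supremum of a computable sequence of rationals. Examples include $\pi$ and the uncomputable number $\sum_{j\in H}2^{-j}$. For rational $f$ and $g$, set
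$$f^\star_K(g):=\sup\{\mu\in\mathbb Q:\ f-\mu\in\mathcal Q_K(g)\}.$$
Thus $f^\star_{\mathbb R}(g)$ is the limit of Lasserre's hierarchy [12], and $f^\star_{\mathbb Q}(g)$ is the supremum of the bounds having an exact certificate.

**Corollary 6.3.** *Whenever $f^\star_K(g)$ is finite, it is left-computable. Conversely, for every left-computable $\vartheta$, there exist $f\in\mathbb Q[u]$ and descriptions $g,g'$ of $B$ by integer polynomials, with $\mathcal Q_{\mathbb R}(g)=\mathcal Q_{\mathbb R}(b)$, such that*
$$f^\star_{\mathbb Q}(g)=f^\star_{\mathbb R}(g')=\vartheta,\qquad f^\star_{\mathbb R}(g)=\min_Bf\ge\vartheta+1 .$$

*Proof.* By Theorem 2.1(iii), the admissible $\mu$ form a recursively enumerable set. This gives the first claim.

For the converse, adding an integer to $f$ shifts all the values equally, so we may assume that $0<\vartheta\le1$. The set $A=\{c\in I:c<\vartheta\}$ is enumerable and convex. Theorem 5.3 with $k=0$ gives $f^\star_{\mathbb Q}(g)=f^\star_{\mathbb R}(g')=\vartheta$ and $\min_Bf\ge2$. Theorem 2.1(i) gives $f^\star_{\mathbb R}(g)=\min_Bf$. ∎

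Appending the single polynomial $b$ to $g$ changes neither the set nor the real quadratic module. By Theorem 2.1(i), it gives an exact representation to every rational polynomial positive on $B$. So the step of `Putinarsos` which appends redundant constraints turns an undecidable problem into one that always has a solution.

We have not tried to minimize the degrees, the number of constraints in Theorem 5.3, or the number of variables in Theorem 4.2. We do not know whether Corollary 6.2(i) holds in two variables.
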